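\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Ag}{\mathit{Ag}}
\newcommand{\Out}{\mathit{Out}}
\newcommand{\Post}{\mathit{Post}}
\newcommand{\last}{\mathit{end}}
\newcommand{\can}{\langle\!\langle \Ag\rangle\!\rangle}
\newcommand{\near}{\langle\varepsilon\rangle}
\newcommand{\X}{\mathbf{X}}
\newcommand{\U}{\mathbin{\mathbf{U}}}
\newcommand{\bis}{\sim^{\varepsilon}_{\Ag}}
\newcommand{\Rel}{\mathrel{R}}

\title{A Short Proof of the Modal Characterization of\\
Alternating Approximate Bisimilarity\\ for Finite Branching Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Alternating approximate bisimilarity compares multi-agent transition systems whose observations lie in a metric space. For finite branching systems in which every agent always has a choice, Zhang and Zhu characterized it by the transfer of temporal formulas to relaxed versions of themselves. This paper gives a short, self-contained proof of their theorem. One direction copies a strategy move by move. The other rests on two laws for separating sets of states by formulas. The first direction needs no finite branching, so it also transfers negation-free linear temporal specifications between approximately bisimilar non-blocking control systems of any size.
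\end{abstract}

\section{Introduction}\label{sec:intro}

Bisimilarity identifies states that can imitate each other forever. When observations are numerical, exact imitation is often too much to ask, and two kinds of remedy have been studied. One measures the distance between behaviours, as de Alfaro et al.\ do for games~\cite{AMRS}. The other fixes a precision $\varepsilon$ and lets the observations of related states differ by at most $\varepsilon$, as in the work of Girard and Pappas~\cite{GP}. Pola and Tabuada~\cite{PT} follow the second approach for control systems with disturbances. Their notion, alternating approximate bisimilarity, relaxes the alternating bisimilarity of Alur et al.~\cite{AHKV}.

On finite branching systems, bisimilarity is agreement on modal formulas~\cite{HM}, and alternating bisimilarity is agreement on formulas of alternating-time temporal logic~\cite{AHK,AHKV}. Approximate bisimilarity need not be transitive, so it cannot in general be described by agreement on formulas. Zhang and Zhu~\cite{ZZ} therefore introduce a set $H^\varepsilon_{\Ag}$ of pairs $(\varphi,\gamma)$, where $\gamma$ is a relaxed form of $\varphi$. They prove that two states of finite branching systems are approximately bisimilar exactly when, for every such pair, the truth of $\varphi$ at either state implies the truth of $\gamma$ at the other.

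Theirs is the only proof of this theorem that we know. It builds a matching strategy level by level and recovers matching outcomes by K\"onig's lemma. It then proves four implications by a simultaneous induction on two rank functions, supported by an eleven-part inversion lemma. For the converse it refutes a four-quantifier condition, using a dual modality and a formula indexed by the choices available in both systems.

The purpose of this paper is to prove the same theorem without that apparatus. We put both systems in one structure and record each choice of the coalition only by its set of possible successors. A bisimulation then becomes a symmetric relation with a single transfer condition. Such a relation lets one copy a strategy move by move, and the rules defining $H^\varepsilon_{\Ag}$ give one direction at once. For the other direction we let pairs of formulas separate \emph{sets} of states. Negation makes separation symmetric, and conjunction makes it closed under unions on one side. Hence finite nonempty sets are separated as soon as their points are, and one application of the next-step modality finishes the proof.

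Several ingredients are borrowed. Describing a coalition by the sets it can force, with the matching notion of bisimulation, follows Pauly~\cite{Pauly00,Pauly02}. We write the transfer condition with relational images, like Gor\'{\i}n and Schr\"oder~\cite{GS}. Copying strategies is the standard technique for alternating simulations~\cite{AHKV}; a version with an explicit map between histories, for imperfect information, is Lemma~1 of Belardinelli et al.~\cite{BDMT}. The converse descends from the argument of Hennessy and Milner~\cite{HM}, and our separation lemma, if unwound, produces the familiar disjunction of conjunctions. Reasoning about distinguishability rather than equivalence is the viewpoint of Geuvers and Jacobs~\cite{GJ}. Reversing a distinguishing pair by negation already occurs in~\cite{ZZ}. What we add is the reduction of the converse to two laws on sets, and an arrangement in which the whole theorem takes four short lemmas.

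The closest general results are the coalgebraic Hennessy--Milner theorems of Nora et al.~\cite{NRSW} and Forster et al.~\cite{FSWKN}, for heterogeneous and threshold-based simulations respectively. They concern one-step modalities. To use them here, one would have to encode the systems and the logic by functors and predicate liftings, and still treat strategies and path formulas separately. Our proof invokes none of the results just mentioned.

Section~\ref{sec:pre} introduces the systems and rewrites bisimilarity in terms of moves. Section~\ref{sec:logic} presents the logic. The theorem is proved in Section~\ref{sec:main} and applied to control systems in Section~\ref{sec:control}. Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:pre}

For a set $S$, we write $S^+$ for the nonempty finite sequences over $S$, called \emph{histories}, and $S^\omega$ for the infinite ones. Positions start at $1$. The $n$-th entry, the prefix of length $n$ and the suffix from position $n$ of $\sigma$ are $\sigma[n]$, $\sigma[1,n]$ and $\sigma[n,\infty]$. The last entry of a history $s$ is $s[\last]$. For a relation $R$ we put
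\[
R[A]=\{b : a\Rel b \text{ for some } a\in A\}.
\]
For sequences, $\sigma\Rel\tau$ means that they have equal length and $\sigma[n]\Rel\tau[n]$ at every position.

Throughout we fix a metric space $(\mathbb P,d)$ of observations, a precision $\varepsilon\ge0$, a finite set $\Omega$ of agents and a coalition $\Ag\subseteq\Omega$. The set $\mathbb P$ may be infinite.

\subsection{Alternating transition systems}

\begin{definition}[\cite{AHKV,ZZ}]\label{def:ats}
An \emph{alternating transition system} $T=(S,\mathbb P,\Omega,\Pi,\hbar)$ has a set $S$ of states, a map $\Pi:S\to\mathbb P$ and, for each $q\in S$ and $i\in\Omega$, a nonempty family $\hbar(q,i)$ of subsets of $S$. Whenever $Q_i\in\hbar(q,i)$ for all $i\in\Omega$, the set $\bigcap_{i\in\Omega}Q_i$ must be a singleton. The system is \emph{finite branching} if every $\bigcup\hbar(q,i)$ is finite.\footnote{The nonemptiness of $\hbar(q,i)$ is used tacitly in~\cite{ZZ}, and the theorem fails without it. Let $\Omega=\Ag=\{1\}$, let $T_1$ be a one-state loop observing $p$, and let $T_2$ be a copy with an extra unreachable state that offers no choice. The two loop states are bisimilar. But $T_2$ has no strategy, so $\can p$ holds in $T_1$ while $\can\near p$ fails in $T_2$.}
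\end{definition}

For $I\subseteq\Omega$, let $\hbar(q,I)$ consist of the sets $\bigcap_{i\in I}Q_i$ with $Q_i\in\hbar(q,i)$. An empty intersection is read as $S$.

\begin{definition}[\cite{ZZ}]\label{def:strategy}
A \emph{strategy} of $\Ag$ is a map $F(s)=\bigcap_{i\in\Ag}f_i(s)$ on $S^+$, where $f_i(s)\in\hbar(s[\last],i)$ for all $i\in\Ag$ and $s\in S^+$. The set $\Out(q,F)$ of its \emph{outcomes} from $q$ consists of all $\sigma\in S^\omega$ with $\sigma[1]=q$ such that, for every $n$,
\[
F(\sigma[1,n])\cap Q'=\{\sigma[n+1]\}\quad\text{for some }Q'\in\hbar(\sigma[n],\Omega-\Ag).
\]
\end{definition}

A choice matters only through the successors it allows. The next definition keeps just this information.

\begin{definition}\label{def:arena}
An \emph{arena} $(S,\Pi,M)$ has a set $S$ of states, a map $\Pi:S\to\mathbb P$ and, for each $q\in S$, a nonempty family $M(q)$ of nonempty subsets of $S$, called the \emph{moves} at $q$. It is \emph{finite branching} if every $\bigcup M(q)$ is finite. A \emph{strategy} is a map $F$ on $S^+$ with $F(s)\in M(s[\last])$, and
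\[
\Out(q,F)=\{\sigma\in S^\omega:\sigma[1]=q\text{ and }\sigma[n+1]\in F(\sigma[1,n])\text{ for all }n\}.
\]
\end{definition}

Let $T_j=(S_j,\mathbb P,\Omega,\Pi_j,\hbar_j)$, $j=1,2$, be alternating transition systems. After renaming, we may assume that $S_1$ and $S_2$ are disjoint. Their \emph{joint arena} $\mathcal A$ has states $S_1\cup S_2$ and observation map $\Pi_1\cup\Pi_2$. Its moves at $q\in S_j$ are the sets
\[
[Q]_q=\bigcup_{Q'\in\hbar_j(q,\Omega-\Ag)}(Q\cap Q'),\qquad Q\in\hbar_j(q,\Ag).
\]
Each $Q\cap Q'$ here is a singleton, so moves are nonempty. A move at $q\in S_j$ lies in $S_j$, and in $\bigcup\hbar_j(q,i)$ for every agent $i$. Hence $\mathcal A$ is finite branching if $T_1$ and $T_2$ are. (If there are no agents, $S_j$ has just one state.)

\begin{lemma}\label{lem:outcomes}
For $q\in S_j$, the strategies of $\Ag$ in $T_j$ and the strategies of $\mathcal A$ give the same family of sets $\Out(q,F)$.
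\end{lemma}

\begin{proof}
Given a strategy $F$ of $\Ag$, put $G(s)=[F(s)]_{s[\last]}$ on $S_j^+$ and choose any move elsewhere. Given a strategy $G$ of $\mathcal A$, write each $G(s)$ with $s\in S_j^+$ as $[\bigcap_{i\in\Ag}Q_i]_{s[\last]}$, where $Q_i\in\hbar_j(s[\last],i)$, and let $F$ be given by $f_i(s)=Q_i$. In both cases $F$ and $G$ allow the same next states after each history in $S_j^+$.
\end{proof}

\subsection{Alternating approximate bisimilarity}

\begin{definition}[\cite{PT,ZZ}]\label{def:bisim}
A relation $R\subseteq S_1\times S_2$ is an \emph{$(\Ag,\varepsilon)$-alternating approximate bisimulation} if every $(q_1,q_2)\in R$ satisfies:
\begin{enumerate}
\item[(1)] $d(\Pi_1(q_1),\Pi_2(q_2))\le\varepsilon$;
\item[(2)] $\forall Q_1\in\hbar_1(q_1,\Ag)\ \exists Q_2\in\hbar_2(q_2,\Ag)\ \forall Q_2'\in\hbar_2(q_2,\Omega-\Ag)\ \exists Q_1'\in\hbar_1(q_1,\Omega-\Ag)$:
\[(Q_1\cap Q_1')\times(Q_2\cap Q_2')\subseteq R;\]
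\item[(3)] condition (2) with the indices $1$ and $2$ exchanged in the quantifiers.
\end{enumerate}
We write $q_1\bis q_2$ if some such relation contains $(q_1,q_2)$.
\end{definition}

\begin{definition}\label{def:sim}
A relation $R$ on the states of an arena is a \emph{simulation} if, whenever $x\Rel y$, we have $d(\Pi(x),\Pi(y))\le\varepsilon$ and
\[
\text{for every }A\in M(x)\text{ there is }B\in M(y)\text{ with }B\subseteq R[A].
\]
\end{definition}

\begin{lemma}\label{lem:sym}
For $q_1\in S_1$ and $q_2\in S_2$, we have $q_1\bis q_2$ if and only if some symmetric simulation on $\mathcal A$ contains $(q_1,q_2)$.
\end{lemma}

\begin{proof}
The last two quantifiers in (2) say that $[Q_2]_{q_2}\subseteq R[\,[Q_1]_{q_1}]$. So $R\subseteq S_1\times S_2$ satisfies Definition~\ref{def:bisim} exactly when $R$ and $R^{-1}$ are simulations. In that case $R\cup R^{-1}$ is a symmetric simulation. Conversely, if $Z$ is a symmetric simulation, then $Z\cap(S_1\times S_2)$ and its converse are simulations, because moves stay in their own system.
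\end{proof}

\section{The logic and the relations $H^\varepsilon_{\Ag}$ and $E^\varepsilon_{\Ag}$}\label{sec:logic}

This section recalls the logic $\Ag$-ATL$_\varepsilon$ and the two relations on its formulas from~\cite{ZZ}.

\begin{definition}\label{def:logic}
\emph{State formulas} $\varphi$ and \emph{path formulas} $\phi$ are generated by
\[
\varphi::=p\mid\near p\mid\neg\varphi\mid\varphi\wedge\varphi\mid\can\phi,
\qquad
\phi::=\varphi\mid\neg\phi\mid\phi\wedge\phi\mid\X\phi\mid\phi\U\phi,
\]
where $p\in\mathbb P$. In a system or an arena they are evaluated at states $q$ and at sequences $\sigma\in S^\omega$, respectively. The Boolean connectives have their usual meaning, and
\begin{itemize}
\item $q\models p$ iff $\Pi(q)=p$, and $q\models\near p$ iff $d(p,\Pi(q))\le\varepsilon$;
\item $q\models\can\phi$ iff for some strategy $F$ every $\sigma\in\Out(q,F)$ satisfies $\phi$;
\item $\sigma\models\varphi$ iff $\sigma[1]\models\varphi$, and $\sigma\models\X\phi$ iff $\sigma[2,\infty]\models\phi$;
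\item $\sigma\models\phi_1\U\phi_2$ iff for some $n$ we have $\sigma[n,\infty]\models\phi_2$ and $\sigma[m,\infty]\models\phi_1$ for all $m<n$.
\end{itemize}
\end{definition}

These clauses refer only to observations and outcome sets. By Lemma~\ref{lem:outcomes}, a state therefore satisfies the same formulas in $T_j$ as in $\mathcal A$, and we omit the structure from the notation.

In an arena, any move at $q$ is the value $F(q)$ of some strategy $F$. Moreover, the second entries of the outcomes in $\Out(q,F)$ are exactly the elements of $F(q)$, since moves are nonempty. Thus, for a state formula $\varphi$,
\begin{equation}\label{eq:next}
q\models\can\X\varphi\quad\Longleftrightarrow\quad\varphi\text{ holds throughout some move at }q.
\end{equation}

\begin{definition}\label{def:HE}
The relations $H=H^\varepsilon_{\Ag}$ on state formulas and $E=E^\varepsilon_{\Ag}$ on path formulas are the least ones closed under the following rules, where $K$ stands for either $H$ or $E$.
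\begin{enumerate}
\item[(R1)] $(p,\near p)\in H$ for all $p\in\mathbb P$.
\item[(R2)] If $(\alpha,\beta)\in K$, then $(\neg\beta,\neg\alpha)\in K$.
\item[(R3)] If $(\alpha_1,\beta_1),(\alpha_2,\beta_2)\in K$, then $(\alpha_1\wedge\alpha_2,\beta_1\wedge\beta_2)\in K$.
\item[(R4)] $H\subseteq E$.
\item[(R5)] If $(\psi_1,\phi_1),(\psi_2,\phi_2)\in E$, then $(\X\psi_1,\X\phi_1)\in E$ and $(\psi_1\U\psi_2,\phi_1\U\phi_2)\in E$.
\item[(R6)] If $(\psi,\phi)\in E$, then $(\can\psi,\can\phi)\in H$.
\end{enumerate}
\end{definition}

These are the nine rules of~\cite{ZZ}, with similar rules grouped together.

\section{Modal characterization of alternating approximate bisimilarity}\label{sec:main}

The four lemmas of this section are stated in an arbitrary arena. The first two show that symmetric simulations transfer formulas.

\begin{lemma}\label{lem:copy}
Let $R$ be a simulation, $x\Rel y$, and $F$ a strategy. There is a strategy $G$ such that for every $\tau\in\Out(y,G)$ some $\sigma\in\Out(x,F)$ satisfies $\sigma\Rel\tau$.
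\end{lemma}

\begin{proof}
By recursion on length, we attach to certain histories $t$ a history $\hat t$ with $\hat t\Rel t$, beginning with $\hat y=x$. Once $\hat t$ is defined, Definition~\ref{def:sim} gives a move $G(t)$ at $t[\last]$ with $G(t)\subseteq R[F(\hat t)]$. For each $b\in G(t)$, pick $a\in F(\hat t)$ with $a\Rel b$ and put $\widehat{tb}=\hat t a$. At histories that receive no $\hat t$, let $G$ choose any move.

If $\tau\in\Out(y,G)$, then every prefix $t$ of $\tau$ receives a $\hat t$, and passing to the next prefix extends $\hat t$ by an element of $F(\hat t)$. So these histories are the prefixes of one $\sigma\in\Out(x,F)$, and $\sigma\Rel\tau$.
\end{proof}

\begin{lemma}\label{lem:sound}
Let $R$ be a symmetric simulation and $(\varphi,\gamma)\in H$. If $x\Rel y$ and $x\models\varphi$, then $y\models\gamma$.
\end{lemma}

\begin{proof}
Say that $(\alpha,\beta)$ \emph{transfers} if $u\Rel v$ and $u\models\alpha$ imply $v\models\beta$. Here $u,v$ are states for state formulas and infinite sequences for path formulas. Since $H$ and $E$ are least, it suffices to check that the pairs that transfer are closed under the rules.

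Rule (R1) is the bound on observations. Rule (R2) is contraposition, since $R$ is symmetric. Rule (R3) is immediate. Rules (R4) and (R5) hold because related sequences have related first entries and related suffixes; for $\U$, use the same position $n$ in both sequences. For (R6), let $(\psi,\phi)$ transfer, let $x\Rel y$, and let $F$ witness $x\models\can\psi$. Take $G$ from Lemma~\ref{lem:copy}. Every $\tau\in\Out(y,G)$ has some $\sigma\Rel\tau$ with $\sigma\models\psi$, so $\tau\models\phi$. Thus $y\models\can\phi$.
\end{proof}

We turn to the converse. A pair $(\varphi,\gamma)\in H$ \emph{separates} a set $A$ of states from a set $C$ if $\varphi$ is true throughout $A$ and $\gamma$ is false throughout $C$. We write $A\perp C$ if such a pair exists, and we omit braces around singletons.

\begin{lemma}\label{lem:sep}
The relation $\perp$ is symmetric. If $A$ and $C$ are finite and nonempty, and $a\perp c$ for all $a\in A$ and $c\in C$, then $A\perp C$.
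\end{lemma}

\begin{proof}
Rules (R2) and (R3) give, respectively, the two laws
\[
A\perp C\ \Longrightarrow\ C\perp A,
\qquad\qquad
A\perp C\text{ and }A\perp C'\ \Longrightarrow\ A\perp C\cup C'
\]
for arbitrary sets. Under the hypothesis, the second law gives $a\perp C$ for every $a\in A$, and the first turns this into $C\perp a$. Applying the two laws again gives $C\perp A$ and then $A\perp C$.
\end{proof}

\begin{lemma}\label{lem:complete}
In a finite branching arena, $L=\{(x,y): x\not\perp y\}$ is a symmetric simulation.
\end{lemma}

\begin{proof}
Symmetry comes from Lemma~\ref{lem:sep}. Let $(x,y)\in L$ and $p=\Pi(x)$. Since $(p,\near p)$ does not separate $x$ from $y$, we have $d(\Pi(x),\Pi(y))\le\varepsilon$.

Let $A\in M(x)$, and suppose that no move at $y$ lies in $L[A]$. Then the finite set
\[
C=\Bigl(\bigcup M(y)\Bigr)-L[A]
\]
meets every move at $y$, and in particular is nonempty. By the definition of $L$, we have $a\perp c$ for all $a\in A$ and $c\in C$. So by Lemma~\ref{lem:sep}, some $(\varphi,\gamma)\in H$ separates $A$ from $C$. By~\eqref{eq:next}, $\can\X\varphi$ is true at $x$ and $\can\X\gamma$ is false at $y$. These two formulas form a pair in $H$ by (R4)--(R6). Hence $x\perp y$, a contradiction.
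\end{proof}

The main theorem of~\cite{ZZ} states that (i) below is equivalent to the conjunction of (ii) and (iii). We obtain it in the following form.

\begin{theorem}\label{th:main}
Let $T_1$ and $T_2$ be finite branching alternating transition systems, and let $q_1\in S_1$ and $q_2\in S_2$. The following are equivalent:
\begin{enumerate}
\item[\rm(i)] $q_1\bis q_2$;
\item[\rm(ii)] for all $(\varphi,\gamma)\in H^\varepsilon_{\Ag}$, if $q_1\models\varphi$ then $q_2\models\gamma$;
\item[\rm(iii)] for all $(\varphi,\gamma)\in H^\varepsilon_{\Ag}$, if $q_2\models\varphi$ then $q_1\models\gamma$.
\end{enumerate}
Moreover, {\rm(i)} implies {\rm(ii)} and {\rm(iii)} without finite branching.
\end{theorem}

\begin{proof}
Work in the joint arena. If (i) holds, a symmetric simulation contains $(q_1,q_2)$ by Lemma~\ref{lem:sym}, and Lemma~\ref{lem:sound} gives (ii) and (iii). No finiteness is used here. Conversely, (ii) says that $(q_1,q_2)\in L$, and (iii) says that $(q_2,q_1)\in L$. Either gives (i), by Lemmas~\ref{lem:complete} and~\ref{lem:sym}.
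\end{proof}

As in~\cite{ZZ}, precision zero recovers the characterization of exact alternating bisimilarity due to Alur et al.~\cite{AHKV}.

\begin{corollary}\label{cor:exact}
For finite branching $T_1$ and $T_2$, we have $q_1\sim^0_{\Ag}q_2$ if and only if $q_1$ and $q_2$ satisfy the same state formulas of Definition~\ref{def:logic} that contain no operator $\langle0\rangle$.
\end{corollary}

\begin{proof}
Let $\varepsilon=0$. Erasing $\langle0\rangle$ from a formula preserves its meaning, since $d$ is a metric. By induction on the rules, the two members of a pair in $H$ or $E$ have the same erasure. By induction on formulas, every formula without $\langle0\rangle$ is the erasure of such a pair. So (ii) and (iii) together say that $q_1$ and $q_2$ agree on these formulas.
\end{proof}

\section{Application: temporal logic control}\label{sec:control}

Pola and Tabuada~\cite{PT} model sampled control systems and their abstractions by a different kind of transition system, which may branch infinitely. For an infinite system and a finite abstraction, Zhang and Zhu~\cite[Section~5]{ZZ} state a transfer result and leave its proof to analogy. Since Lemma~\ref{lem:sound} holds in every arena, it applies to these systems directly.

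\begin{definition}\label{def:control}
A \emph{non-blocking control system} has states $S$, an observation map $\Pi:S\to\mathbb P$, nonempty sets $\mathcal U$ and $\mathcal V$ of control and disturbance labels, and transitions $q\xrightarrow{u,v}q'$, with at least one $q'$ for every $q,u,v$. Put
\[
\Post(q,u)=\{q': q\xrightarrow{u,v}q'\text{ for some }v\in\mathcal V\}.
\]
A \emph{controller} assigns a nonempty set $F(s)\subseteq\mathcal U$ to each history $s$. It \emph{enforces} $\phi$ from $q$ if $\phi$ holds on every $\sigma$ such that $\sigma[1]=q$ and, for each $n$, $\sigma[n+1]\in\Post(\sigma[n],u)$ for some $u\in F(\sigma[1,n])$.

For two such systems, $q_1\sim_\varepsilon q_2$ means that $(q_1,q_2)$ lies in a relation $R\subseteq S_1\times S_2$ all of whose pairs $(x,y)$ satisfy $d(\Pi_1(x),\Pi_2(y))\le\varepsilon$ and
\begin{align*}
&\forall u_1\in\mathcal U_1\ \exists u_2\in\mathcal U_2:\ \Post(y,u_2)\subseteq R[\Post(x,u_1)],\\
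&\forall u_2\in\mathcal U_2\ \exists u_1\in\mathcal U_1:\ \Post(x,u_1)\subseteq R^{-1}[\Post(y,u_2)].
\end{align*}
\end{definition}

An LTL$_+$ formula is built from observations $p$ by $\wedge$, $\vee$, $\X$ and $\U$, where $\alpha\vee\beta$ abbreviates $\neg(\neg\alpha\wedge\neg\beta)$. Let $\mathit{Tr}_\varepsilon(\phi)$ be the result of replacing every $p$ in $\phi$ by $\near p$.

\begin{proposition}\label{pro:control}
Let $q_1\sim_\varepsilon q_2$ be states of two non-blocking control systems, finite or infinite, and let $\phi$ be an LTL$_+$ formula. If some controller enforces $\phi$ from $q_2$, then some controller enforces $\mathit{Tr}_\varepsilon(\phi)$ from $q_1$.
\end{proposition}

\begin{proof}
Make the disjoint union of the two systems an arena, with the sets $\Post(q,u)$ as the moves at $q$. If $R$ witnesses $q_1\sim_\varepsilon q_2$, then $R\cup R^{-1}$ is a symmetric simulation. Shrinking each value of a controller to one label only removes outcomes. So a controller enforcing a formula $\psi$ from $q$ exists exactly when $q\models\can\psi$ in this arena.

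Applying (R2), (R3) and (R2) shows that $E$ is closed under componentwise disjunction. Hence $(\phi,\mathit{Tr}_\varepsilon(\phi))\in E$ by induction on $\phi$. By (R6), the pair $(\can\phi,\can\mathit{Tr}_\varepsilon(\phi))$ lies in $H$, and Lemma~\ref{lem:sound} applies to it.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have reproved the theorem of Zhang and Zhu for finite branching systems directly from the definitions. The two halves use the same rules in opposite ways. Negation, conjunction and the strategy quantifier preserve transfer along a symmetric simulation. They also make separation symmetric, closed under unions, and able to pass from successors back to states. Finite branching is needed only to pass from points to sets in the converse. This is why the transfer direction also covers infinite non-blocking control systems.

\end{document}
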